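# Efficient nonparametric $M$-estimation for right censored regression with stationary ergodic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known limit variances of kernel regression estimators for censored time series are the same as for independent data. We ask whether serial dependence can restore part of the information that censoring removes. For stationary ergodic data we determine the exact local minimax variance of kernel $M$-estimation, and we construct one estimator that attains it, together with a confidence interval. No mixing condition and no model for the dependence are needed. When the censoring law has full support, the optimal variance is strictly below the efficiency bound for independent data, unless the lifetime is conditionally independent of the rest of the sequence given its covariate. The gain can be arbitrarily large, even for pairwise independent observations.

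## 1. Introduction

Let $T$ be a lifetime and $X\in\mathbb R^d$ a covariate. For an increasing score function $\psi$, the $\psi$-regression $\theta_\psi(x)$ is the zero in $\theta$ of
$$\Psi(x,\theta)=\mathbb E[\psi(T-\theta)\mid X=x].$$
The choice $\psi(u)=u$ gives the conditional mean, and bounded scores give the robust functionals of Huber (1964). Kernel estimators of $\theta_\psi$ were studied by Collomb and Härdle (1986) for mixing data and by Laïb and Ould Saïd (2000) for ergodic data.

Under right censoring there are two standard methods. One weights the uncensored lifetimes by the inverse probability of observing them (Koul et al., 1981). The other uses the local Kaplan–Meier estimator of Beran (1981). El Ghouch and Van Keilegom (2008) treat censored regression under mixing. Chaouch, Laïb and Ould Saïd (2016) study the weighted kernel $M$-estimator when $(X_i,T_i)$ is stationary and ergodic and the censoring times are i.i.d.

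The limit variances in these works depend only on the law of one observation. This may suggest that the dependence is irrelevant once a kernel has localized the sample. However, the model of Chaouch et al. allows a lifetime to influence later covariates, so a censored lifetime can leave a trace in the rest of the record. *How much of the loss due to censoring can be recovered from this trace, and can one estimator recover it without knowing the form of the dependence?*

For independent subjects, the use of auxiliary variables goes back to Robins and Rotnitzky (1992). Wang, Rotnitzky and Lin (2010) apply it to kernel regression with missing outcomes, and Mukhin et al. (2026) give a recent application to surrogate events. Efficient estimation from independent pairs of censored lifetimes is treated by van der Laan (1996). We use the augmentation idea of this literature, with a growing number of control variates as in Portier and Segers (2019). Here, however, there is a single trajectory. The auxiliary variable is the whole remaining record, which is itself censored, and ergodicity gives no rate at which its law can be learned.

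We identify the optimal variance, attain it, and characterize the processes for which it improves on the independent case. Section 2 defines the variance and the estimator. Section 3 gives the assumptions and the results. Section 4 compares the variances in two models, and Section 5 contains the proofs.

## 2. Robust regression estimation with censored neighbours

Let $\xi=(\xi_i)_{i\in\mathbb Z}$, $\xi_i=(X_i,T_i)$, be stationary and ergodic with law $P$. We assume throughout:

**(A0)** The censoring times $C_i\ge0$ are i.i.d., independent of $\xi$, with an unknown continuous distribution function $G$. Moreover $T_0>0$, $\zeta=\operatorname{ess\,sup}T_0<\infty$ and $\gamma=\overline G(\zeta)>0$, where $\overline G=1-G$.

We observe $O_i=(X_i,Y_i,\delta_i)$ for $1\le i\le n$, where $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$. The time shift is denoted by $\tau$. For a point $x$, a kernel $K$ and a bandwidth $b_n$, put
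$$w_i=K\Big(\frac{X_i-x}{b_n}\Big),\quad W_l=\sum_{i=1}^nw_i^l,\quad r_n=\frac{W_1}{\sqrt{W_2}},\quad \langle F_i\rangle=\frac1{W_2}\sum_{i=1}^nw_i^2F_i .$$
The complete-data estimator $\widetilde\theta_n$ solves $\sum w_i\psi(T_i-\theta)=0$. The estimator $\widehat\theta_n$ of Chaouch et al. solves
$$\sum w_i\widehat Z_i(\theta)=0,\qquad \widehat Z_i(\theta)=\delta_i\psi(Y_i-\theta)/\overline G_n(Y_i),$$
where $\overline G_n$ is the Kaplan–Meier estimator of $\overline G$. We write $Z_i(\theta)$ for the same score with the true $\overline G$.

Let $\mathbb P_x$ be the conditional law of $(\xi,C)$ given $X_0=x$. An *unbiased score* is a square-integrable function $D$ of finitely many $O_j$, $j\in\mathbb Z$, such that $\mathbb E_x[D\mid\xi]=\psi(T_0-\theta)$. One example is $Z_0(\theta)$. Define
$$V(x,\theta)=\inf\{\mathbb E_xD^2:\ D\text{ is an unbiased score}\}.\tag{2.1}$$

To approach this infimum we use scores of Gehan's type. Let
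$$\widehat\rho_n(s)=\tfrac1n\#\{i\le n:Y_i\ge s\},\qquad \widehat A_n(s)=\tfrac1n\#\{i\le n:Y_i\le s,\ \delta_i=0\},$$
$$\widehat\beta_j(t)=(1-\delta_j)\mathbf 1\{Y_j\le t\}\,\widehat\rho_n(Y_j)-\widehat A_n(t\wedge Y_j).$$
Consider all triples $(j,t,v)$ in which $j\in\mathbb Z$, $t>0$ is rational, and $v$ is the sine or cosine of a rational linear form in $X_j$ and finitely many $O_i$, $i\ne j$. List them as $(j_l,t_l,v_l)_{l\ge1}$, allowing repetitions, so that the $l$-th triple involves only indices in $[-l,l]$. For an integer $k=k_n$, set
$$\widehat B_i=\big(\widehat\beta_{i+j_l}(t_l)\;v_l\circ\tau^i\big)_{l\le k}\quad\text{for }k<i\le n-k,$$
and $\widehat B_i=0$ otherwise. Let $\widehat a\in\mathbb R^k$ minimize the ridge criterion
$$\big\langle(\widehat Z_i(\widehat\theta_n)-a\cdot\widehat B_i)^2\big\rangle+|a|^2/k,\tag{2.2}$$
and let $\widehat V_n$ be the first term of (2.2) at $\widehat a$. Our estimator is
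$$\theta_n^*=\widehat\theta_n-\frac{\sum w_i\,\widehat a\cdot\widehat B_i}{W_1\widehat\Gamma_n},\qquad \widehat\Gamma_n=\frac1{W_1}\sum w_i\frac{\delta_i\psi'(Y_i-\widehat\theta_n)}{\overline G_n(Y_i)}.\tag{2.3}$$
Undefined quantities are set to zero.

## 3. Main results

Let $\mathcal F_i=\sigma(\xi_j,j\le i)$, let $\mu$ be the law of $X_0$, and let $S(u,r)$ be the closed Euclidean ball. Put $S_n=S(x,b_n)$ and $N=n\mu(S_n)$. We use the following assumptions.

**(A1)** There is a measure $\nu$ such that $\mathbb P(X_0\in\cdot\mid\mathcal F_{-1})\le\nu$ almost surely. For some $c,s>0$, it satisfies $\nu(S(u,r))\le cr^s$ for all $u$ and all $r\le1$.

**(A2)** $\psi$ is of class $\mathcal C^2$, $\psi(0)=0$, and $\psi'>0$ on $[-\zeta,\zeta]$.

**(A3)** $K$ is measurable and $0\le K\le\mathbf 1_{S(0,1)}$. Either $\inf_{S(0,1)}K>0$, or $\mu$ has a Lebesgue density and $\int K>0$.

**(A4)** $b_n\to0$, $N\to\infty$, $k_n\to\infty$ and $k_n=O(\log\min\{N,1/b_n\})$.

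**(A5)** (i) The law of $T_0$ given $(\mathcal F_{-1},X_0)$ depends only on $X_0$. (ii) $\sup_{u\in S_n}|\Psi(u,\theta_\psi(x))|=o(N^{-1/2})$.

Assumptions (A0)–(A4) are in force from now on, and (A5) only where stated. *All results hold for $x$ outside a $\mu$-null set that does not depend on $(b_n,k_n)$.*

**Remark 3.1.** Condition (A1) is a global upper-bound version of the small-ball condition of Chaouch et al. It allows singular designs. Condition (A5) corresponds to their Markov and undersmoothing conditions. If $nb_n^d\to\infty$, one may take $k_n=\lceil\log\min\{nb_n^d,1/b_n\}\rceil$ for every process, because $\liminf_{r\to0}r^{-d}\mu(S(x,r))>0$ for $\mu$-almost every $x$.

We write $\theta_0=\theta_\psi(x)$, $\psi_0=\psi(T_0-\theta_0)$ and
$$\sigma^2=\mathbb E_x\psi_0^2,\quad \Gamma=\mathbb E_x\psi'(T_0-\theta_0),\quad \mathbb M=\mathbb E_x[\psi_0^2/\overline G(T_0)],\quad V=V(x,\theta_0).$$
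With the normalization $r_n$, the usual limit variances of $\widetilde\theta_n$ and $\widehat\theta_n$ are $\sigma^2/\Gamma^2$ and $\mathbb M/\Gamma^2$.

### 3.1. The optimal variance

Let $\mathcal O=\sigma(O_j,j\in\mathbb Z)$. For $\sigma(O_0)\subset\mathcal A\subset\mathcal O$, put
$$U(\mathcal A)=\sigma^2+\mathbb E_x\big[\operatorname{Var}_x(\psi_0\mid\mathcal A)/\overline G(Y_0)^2\big].$$
The number $V_0=U(\sigma(O_0))$ is the Kaplan–Meier variance for the conditional law at $x$. It is the efficiency bound for independent data, and corresponds to Beran's estimator.

We call $\xi$ a *first-order chain* if (A5)(i) holds and the law of $X_1$ given $\mathcal F_0$ depends only on $\xi_0$.

**Proposition 3.2.**

1. We have $\sigma^2+\mathbb E_x\operatorname{Var}_x(\psi_0\mid\mathcal O)\le V\le U(\mathcal O)\le V_0\le\mathbb M$. In particular, $V=\sigma^2$ if and only if $T_0$ is a function of the censored record, $\mathbb P_x$-almost surely.
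2. Suppose $G$ is strictly increasing on $[0,\zeta]$. Then $V=V_0$ if and only if $T_0$ is independent of $(\xi_j)_{j\ne0}$ under $\mathbb P_x$.
3. For a first-order chain, $V=U(\sigma(O_0,X_1))$.

### 3.2. Asymptotic distribution

The first statement below needs neither a Markov condition nor smoothness of the regression function. It applies even if the complete-data estimator has no limit law.

**Theorem 3.3.** We have $\widehat V_n\to V$ and $\widehat\Gamma_n\to\Gamma$ in probability. The conditional law of $r_n(\theta_n^*-\widetilde\theta_n)$ given $\xi$ converges weakly, in probability, to $\mathcal N(0,(V-\sigma^2)/\Gamma^2)$. If (A5) also holds, then
$$r_n\big(\theta_n^*-\theta_\psi(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,V/\Gamma^2).$$

### 3.3. Confidence intervals

**Corollary 3.4.** Assume (A5) and $\sigma^2>0$. If $q_{\alpha/2}$ is the upper $\alpha/2$ normal quantile, the interval
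$$\theta_n^*\pm q_{\alpha/2}\,\widehat V_n^{1/2}/(r_n\widehat\Gamma_n)$$
contains $\theta_\psi(x)$ with probability tending to $1-\alpha$.

### 3.4. Local minimax optimality

Let $Q_n$ be stationary ergodic laws for $\xi$, with lifetimes in $(0,\zeta]$ and the same censoring law. Under $Q_n$, the kernel $M$-estimator targets the zero $\theta_n$ of $\mathbb E_{Q_n}[w_0\psi(T_0-\theta)]$. We say that $(Q_n)$ *approaches $P$ at $x$* if the following hold under $Q_n$.

**(R1)** The finite-dimensional marginals converge to those of $P$ in total variation, and (A1) holds with $2\nu$. The empirical distribution function of $T_1,\dots,T_n$ converges uniformly in probability to the distribution function of $T_0$ under $P$.

**(R2)** For $l=1,2$ and every bounded continuous function $F$ of finitely many $\xi_j$,
$$(n\mathbb E_Pw_0^l)^{-1}\sum w_i^l\,F\circ\tau^i\to\mathbb E_xF\quad\text{in probability}.$$

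**(R3)** $r_n(\widetilde\theta_n-\theta_n)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2/\Gamma^2)$.

These conditions involve only the uncensored process. Under (A5) they hold for $Q_n=P$, and then $\theta_n-\theta_0=o(N^{-1/2})$. For estimators $\check\theta_n$ based on $O_1,\dots,O_n$, define
$$\mathcal R(\check\theta,(Q_n))=\lim_{c\to\infty}\limsup_{n\to\infty}\mathbb E_{Q_n}\min\{c,\ r_n^2(\check\theta_n-\theta_n)^2\}.$$

**Theorem 3.5.** With suprema taken over the sequences approaching $P$ at $x$,
$$\inf_{\check\theta}\sup_{(Q_n)}\mathcal R(\check\theta,(Q_n))=\sup_{(Q_n)}\mathcal R(\theta^*,(Q_n))=\frac V{\Gamma^2}.$$
The infimum includes estimators that know $P$ and $G$. If $P$ is a first-order chain, the result remains true when every $Q_n$ is also required to satisfy (A5)(i).

**Remark 3.6.** Optimality is relative to the chosen kernel and bandwidth. For processes other than first-order chains, we do not determine whether imposing (A5)(i) on the alternatives lowers the bound.

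## 4. Comparison study

Let $e_i,e_i'$ be independent uniform variables on $(0,1)$. Fix an integer $m\ge2$, and put $J_i=\lfloor me_i\rfloor$ and $T_i=X_i+e_i$. Consider two designs:

- Model 1: $X_i=(J_{i-1}+e_i')/m$.
- Model 2: $X_i=\big([(J_{i-1}+J_{i-2})\bmod m]+e_i'\big)/m$.

Both satisfy (A1) and (A5)(i). The law of $(X_0,T_0)$ is the same in both and does not depend on $m$. Take $\psi(u)=u$ and $\overline G(s)=1/(1+\lambda s)$, so that $dG/\overline G^2=\lambda\,ds$ and $\sigma^2=1/12$.

Model 1 is a first-order chain in which $X_1$ reveals $J_0$. By Proposition 3.2,
$$V-\sigma^2=\lambda\int\mathbb E_x\big[\mathbf 1\{T_0>s\}\operatorname{Var}_x(T_0\mid T_0>s,J_0)\big]ds=\frac{\lambda}{12m^2}\,\mathbb E\Big(x+\frac{J_0}m+\frac1{4m}\Big).$$
The same calculation with $m=1$ gives $V_0$. Therefore
$$\frac{\mathbb M}{\sigma^2}=1+\lambda\Big(x+\frac12\Big),\quad \frac{V_0}{\sigma^2}=1+\lambda\Big(x+\frac14\Big),\quad \frac V{\sigma^2}=1+\frac\lambda{m^2}\Big(x+\frac12-\frac1{4m}\Big).\tag{4.1}$$
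The ratio $V_0/V$ is unbounded as $\lambda,m\to\infty$. The table evaluates (4.1) at $x=1/2$.

| $\lambda$ | Censoring rate at $x$ | $\mathbb M/\sigma^2$ | $V_0/\sigma^2$ | $V/\sigma^2$, $m=2$ | $V/\sigma^2$, $m=4$ |
|---|---|---|---|---|---|
| 1/4 | 20% | 1.25 | 1.19 | 1.05 | 1.01 |
| 1 | 49% | 2.00 | 1.75 | 1.22 | 1.06 |
| 4 | 79% | 5.00 | 4.00 | 1.88 | 1.23 |

In Model 2 the pairs $\xi_i$ are pairwise independent. Moreover, the whole covariate sequence is independent of $e_0$, since the map $J_i\mapsto J_i+(-1)^i\bmod m$ preserves both the law and the covariates. Using only covariates as auxiliary variables therefore cannot improve on $V_0$.

Nevertheless, (4.1) holds in Model 2 too. Any uncensored lifetime reveals its $J_j$, and the covariates then reveal $J_0$. Hence $U(\mathcal O)$ equals the value of $V$ in Model 1. Conversely, if $D$ is an unbiased score in Model 2, then $\mathbb E_x[D\mid T_0,C_0]$ is a function of $(O_0,J_0)$. It is an unbiased score for Model 1 with no larger second moment. So in Model 2 the entire gain requires the other censored lifetimes.

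## 5. Proofs

Put $p=\nu(S_n)$. Constants $C$ may change from line to line. By (A1) and (A4), for every $C$,
$$k^C(N^{-1/2}+p^{1/2})\to0.\tag{5.1}$$
Let $\Lambda=-\log\overline G$ and $M_j(t)=(1-\delta_j)\mathbf 1\{Y_j\le t\}-\Lambda(t\wedge Y_j)$. Write $\mathbb E^j$ for integration over $C_j$ alone. If $q(s)$ is bounded and does not depend on $C_j$, the counting-process identities give
$$\mathbb E^j\!\int q\,dM_j=0,\qquad \mathbb E^j\Big(\int q\,dM_j\Big)^2=\int q^2\,\mathbf 1\{T_j>s\}\,dG(s).\tag{5.2}$$
For $g:[0,\zeta]\to[0,1]$, define
$$B^g_{i,l}=(v_l\circ\tau^i)\int_0^{t_l}g\,dM_{i+j_l}.$$
These variables are uniformly bounded, and uniformly Lipschitz in $g$ for the supremum norm. In sample sums, $B_i^g$ denotes $(B_{i,l}^g)_{l\le k}$ for $k<i\le n-k$, and zero otherwise. Finally, let $\rho(s)=\mathbb P(Y_0\ge s)$, which is positive for $s<\zeta$.

The first lemma combines differentiation of measures with the martingale decomposition commonly used for ergodic data, as in Laïb and Louani (2010).

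**Lemma 5.1.** Under $P$, for $\mu$-almost every $x$:

1. $p\asymp\mu(S_n)\asymp\mathbb Ew_0\asymp\mathbb Ew_0^2$;
2. (R2) holds;
3. $\mathbb E[w_0^lF]/\mathbb Ew_0^l\to\mathbb E_xF$ for $l=1,2$, both for the functions in (R2) and for any prescribed countable family of bounded functions of $(\xi,C)$.

*Proof.* We use Besicovitch's theorem (Mattila, 1995, Chapter 2): for a Radon measure and a locally integrable $g$, the average of $|g-g(x)|$ over $S(x,r)$ tends to zero as $r\to0$, for almost every $x$.

Let $h(u)\le1$ be the conditional $\nu$-density of $X_0$ given $\mathcal F_{-1}$, and let $f=\mathbb Eh=d\mu/d\nu$. Then $\mu(S_n)/p\to f(x)>0$. The bound $\mathbb Ew_0^2\ge c\mu(S_n)$ is immediate in the first case of (A3). In the second case it holds at Lebesgue points of positive density. This proves part 1. Differentiating $u\mapsto\mathbb E_uF$ with respect to $\mu$ gives part 3 for a countable family.

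Now fix a bounded $F$ depending on $\xi_{-m},\dots,\xi_m$. Put
$$\varphi(u)=h(u)\mathbb E[F\mid\mathcal F_{-1},X_0=u],\qquad c_n=\int K^l((u-x)/b_n)\,d\nu(u)\asymp p.$$
By Fubini's theorem, almost every $x$ is almost surely a Lebesgue point of $\varphi$. Thus $c_n^{-1}\mathbb E[w_0^lF\mid\mathcal F_{-1}]\to\varphi(x)$ in $L^1$. Stationarity and the ergodic theorem yield
$$\frac1{nc_n}\sum\mathbb E[w_i^lF\circ\tau^i\mid\mathcal F_{i-1}]\to\mathbb E\varphi(x)=f(x)\mathbb E_xF\quad\text{in }L^1.$$
The differences between $w_i^lF\circ\tau^i$ and these conditional expectations have variance $O(p)$ and are uncorrelated at lags greater than $m$. Their sum is therefore $o_{\mathbb P}(nc_n)$. Since $\mathbb Ew_0^l/c_n\to f(x)$, this proves (R2) for $F$.

Apply this to a countable convergence-determining family for each $m$. Passing to almost surely convergent subsequences extends part 2 to all bounded continuous $F$. The same family extends part 3. ∎

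In the next lemma, $\mathcal A=\sigma(O_j,j\in I;\ X_j,j\in I')$, where $I\ni0$ and $I'$ are finite. The field $\mathcal B$ is obtained by replacing each $O_j$ by $\xi_j$. Let $V(\mathcal A)$ be (2.1) at $\theta_0$, restricted to $\mathcal A$-measurable scores.

**Lemma 5.2.**

1. For $\mu$-almost every $u$ and all $\theta\in[0,\zeta]$,
$$V(u,\theta)=\inf_{k\ge1,\ a\in\mathbb Q^k}\mathbb E_u\Big(Z_0(\theta)-\sum_{l\le k}a_lB^\rho_{0,l}\Big)^2.$$
In particular, $V(u,\theta)$ is bounded, measurable in $u$, and uniformly Lipschitz in $\theta$.
2. $V(\mathcal A)\le U(\mathcal A)$, with equality if $I=\{0\}$.
3. We have
$$V(\mathcal A)=\sup_{H\in L^2(\mathcal B)}\big\{2\mathbb E_x[H\psi_0]-\mathbb E_x[\mathbb E_x(H\mid\mathcal A)^2]\big\}.\tag{5.3}$$
The supremum may be restricted to trigonometric polynomials with rational coefficients and frequencies, centered under $\mathbb P_x$.

*Proof.* By (5.2), the variables in part 1 are unbiased scores. Conversely, let $D$ be an unbiased score depending on $O_I=(O_j)_{j\in I}$, with $0\in I$, and put $R=D-Z_0(\theta)$. The operators
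$$\Pi_jF=\delta_j\overline G(Y_j)^{-1}\mathbb E^jF$$
act on $L^2(O_I)$ with norm at most $\gamma^{-1/2}$. Their product over $I$ sends $R$ to $\mathbb E_u[R\mid\xi]\prod_{j\in I}\delta_j/\overline G(Y_j)=0$. Telescoping gives $R=\sum_{j\in I}(\mathrm{id}-\Pi_j)R_j$ with $R_j\in L^2(O_I)$. Approximate each $R_j$ by bounded functions. It then suffices to approximate a bounded $F(O_I)$ satisfying $\mathbb E^jF=0$ identically.

Fix $X_j$ and the other observations, and let $z(s)$ be the value of $F$ at $(Y_j,\delta_j)=(s,0)$. Its value at $(s,1)$ must be $-y(s)$, where $y(s)=\overline G(s)^{-1}\int_0^sz\,dG$. Since $dy=(z+y)\,d\Lambda$, we obtain
$$F=\int q\,dM_j,\qquad q=z+y.\tag{5.4}$$
The functions $\mathbf 1\{s\le t\}v$ have dense span in $L^2$ of every finite measure on the variables $(s,X_j,O_{I\setminus\{j\}})$. Apply this to $q/\rho$ and the measure induced by $\rho(s)^2\mathbf 1\{T_j>s\}\,dG(s)\,d\mathbb P_u$. The isometry (5.2) proves part 1.

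For part 2, note that $\delta_0/\overline G(Y_0)=1-\int dM_0/\overline G$. Let $q$ be a bounded function of $s$ and of the generators of $\mathcal A$ other than $(Y_0,\delta_0)$. Then
$$D=Z_0(\theta_0)+\int\frac q{\overline G}\,dM_0=\psi_0-\int\frac{\psi_0-q}{\overline G}\,dM_0$$
is an unbiased score, and
$$\mathbb E_xD^2=\sigma^2+\mathbb E_x\big[(1-\delta_0)(\psi_0-q(Y_0))^2/\overline G(Y_0)^2\big].\tag{5.5}$$
The minimum is $U(\mathcal A)$. It is attained when $q(Y_0)=\mathbb E_x[\psi_0\mid\mathcal A]$ on $\{\delta_0=0\}$. If $I=\{0\}$, the argument leading to (5.4) shows that these scores are dense among the $\mathcal A$-measurable unbiased scores.

For part 3, the unbiased score $D_*\in L^2(\mathcal A)$ of least norm is orthogonal to the kernel of $\mathbb E_x[\,\cdot\mid\mathcal B]$. It therefore lies in the closure of the range of the adjoint $H\mapsto\mathbb E_x[H\mid\mathcal A]$. The expression in (5.3) equals
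$$\|D_*\|_2^2-\|\mathbb E_x[H\mid\mathcal A]-D_*\|_2^2,$$
which proves (5.3). This expression is continuous in $H$. Centering $H$ cannot decrease it, because $\mathbb E_x\psi_0=0$. ∎

Unless stated otherwise, the next three lemmas hold along every sequence satisfying (R1) and (R2). This includes $Q_n=P$, by Lemma 5.1 and the Glivenko–Cantelli theorem for ergodic sequences. Along such a sequence, $W_1$ and $W_2$ are of exact order $N$ in probability. Put $n(s)=\#\{i\le n:T_i\ge s\}$.

**Lemma 5.3.** With probability tending to one, $\overline G_n(Y_i)\ge\gamma/2$ for every uncensored $i\le n$. Moreover,
$$\sum w_i\delta_i\big|\overline G_n(Y_i)^{-1}-\overline G(Y_i)^{-1}\big|=o_{\mathbb P}(\sqrt N).$$

*Proof.* Given $\xi$, the number at risk $R(s)=n\widehat\rho_n(s)$ is binomial with parameters $n(s)$ and $\overline G(s)$. Duhamel's identity (Gill, 1980, Section 3.2) states that, for $t\le\max_iY_i$,
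$$1-\frac{\overline G_n(t)}{\overline G(t)}=m_n(t):=\int_0^t\frac{\overline G_n(s-)}{\overline G(s)}\frac{\mathbf 1\{R(s)>0\}}{R(s)}\,d\sum_{i=1}^nM_i(s).$$
The process $m_n$ is conditionally a martingale. Since $\mathbf 1\{R>0\}/R\le2/(R+1)$,
$$\mathbb E[m_n(t)^2\mid\xi]\le C\int_0^t\frac{\mathbf 1\{n(s)>0\}}{n(s)}\,dG(s).$$
For each $s<\zeta$, $n(s)/n$ has a positive limit in probability. Bounded convergence and Doob's inequality give $\sup_{t\le\zeta}|m_n(t)|=o_{\mathbb P}(1)$, and hence the first assertion.

The number $n_x$ of positive weights is $O_{\mathbb P}(np)=o_{\mathbb P}(n)$. Therefore
$$\sum_{i:w_i>0}\mathbb E[m_n(T_i)^2\mid\xi]\le C\int_0^\zeta\min\Big\{1,\frac{n_x}{n(s)\vee1}\Big\}\,dG(s)=o_{\mathbb P}(1).$$
The Cauchy–Schwarz inequality completes the proof. ∎

Put $\rho_n(s)=\overline G(s)n(s)/n$ and $B_i=B_i^{\rho_n}$. By (R1), $\|\rho_n-\rho\|_\infty\to0$ in probability. The conditional means of $\widehat\rho_n$ and $\widehat A_n$ given $\xi$ are $\rho_n$ and $\int_0^\cdot\rho_n\,d\Lambda$. Let $\eta_n$ be the sum of the two uniform deviations from these means. Symmetrization, followed by Doob's inequality for the ordered Rademacher sums, gives
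$$\mathbb E[\eta_n\mid\xi]\le Cn^{-1/2}.\tag{5.6}$$
Every coordinate of $\widehat B_i-B_i$ is at most $\eta_n$ in absolute value.

Let $\theta\in[0,\zeta]$ be $\xi$-measurable. Given $\xi$, the vectors $(Z_i(\theta),B_i)$ are $2k$-dependent and have bounded coordinates. Let $\Delta_n$ be the largest of the numbers $|\langle F_i-\mathbb E[F_i\mid\xi]\rangle|$, where $F_i$ is a product of two such coordinates. A variance bound gives
$$\mathbb E[\Delta_n\mid\xi]\le k^CW_2^{-1/2}.\tag{5.7}$$
Let $a(\theta)$ minimize
$$\big\langle\mathbb E[(Z_i(\theta)-a\cdot B_i)^2\mid\xi]\big\rangle+|a|^2/k,$$
and let $V_n(\theta)$ be the first term at the minimum. Both are $\xi$-measurable. We use three properties of ridge regression.

- Comparison with $a=0$ gives $V_n(\theta)\le C$ and $|a(\theta)|\le C\sqrt k$.
- The map from response to residual is a linear contraction. Hence $V_n$ is Lipschitz in $\theta$, uniformly in $n$.
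- The minimizer has the form $(\Sigma+k^{-1}\mathrm{Id})^{-1}z$ with $\Sigma\ge0$. Changing the entries of $\Sigma$ and $z$ by at most $e$, while keeping $\Sigma\ge0$, changes it by at most $k^Ce$.

**Lemma 5.4.** We have $V_n(\theta_0)\le V+o_{\mathbb P}(1)$. Under $P$, moreover, $V_n(\theta_0)\to V$ in probability.

*Proof.* Fix a vector $a$ with finitely many nonzero entries. The function
$$\xi\mapsto\mathbb E\Big[\Big(Z_0(\theta_0)-\sum_la_lB_{0,l}^\rho\Big)^2\,\Big|\,\xi\Big]$$
is bounded and depends on finitely many coordinates. It is continuous by dominated convergence, since $G$ has no atoms. The first and last $k$ weights vanish with probability $1-O(kp)$. The first assertion now follows from (R2), the convergence of $\rho_n$ and Lemma 5.2(1).

For the reverse inequality, (R2) does not suffice, because $k$ grows. We show instead that each fitted residual is close to an exactly unbiased score. For $k<i\le n-k$, put
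$$\rho^{(i)}(s)=n^{-1}\#\{j\le n:|j-i|>k,\ Y_j\ge s\},$$
and let $a^{(i)}$ minimize
$$W_2^{-1}\sum_{|j-i|>2k}w_j^2\big(Z_j(\theta_0)-a\cdot B_j^{\rho^{(i)}}\big)^2+|a|^2/k.$$
Neither $\rho^{(i)}$ nor $a^{(i)}$ involves $C_{i-k},\dots,C_{i+k}$. Hence
$$D_i'=Z_i(\theta_0)-a^{(i)}\cdot B_i^{\rho^{(i)}}$$
is a bounded function of $O_1,\dots,O_n$ with $\mathbb E[D_i'\mid\xi]=\psi(T_i-\theta_0)$. By stationarity and (2.1),
$$\mathbb E[D_i'^2\mid X_i]\ge V(X_i,\theta_0).$$

Let $D_i=Z_i(\theta_0)-a(\theta_0)\cdot B_i$. Both $|D_i|$ and $|D_i'|$ are at most $k^C$. Since only $O(k)$ terms were omitted, the stability of the ridge minimizer gives
$$\max_i|D_i-D_i'|\le k^C(\Delta_n+\eta_n+W_2^{-1}).$$
By (5.6) and (5.7), $\mathbb E[\max_i|D_i^2-D_i'^2|\mid\xi]\le k^CW_2^{-1/2}$. For $W_2<1$ this follows from boundedness alone. Consequently
$$\mathbb E[W_2V_n(\theta_0)]\ge(n-2k)\,\mathbb E[w_0^2V(X_0,\theta_0)]-k^C(\mathbb EW_2)^{1/2}.$$
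Apply Lemma 5.1(3) to $V(X_0,\theta)$ for rational $\theta$, and use the Lipschitz property. The right side, divided by $\mathbb EW_2$, tends to $V$.

The nonnegative variable $W_2/\mathbb EW_2$ has mean one and tends to one in probability, hence in $L^1$. Thus $\liminf\mathbb EV_n(\theta_0)\ge V$. Since $V_n$ is bounded, this and the first assertion imply convergence in probability. ∎

**Lemma 5.5.** In probability, $\widetilde\theta_n\to\theta_0$, $\widehat\Gamma_n\to\Gamma$ and $\widehat V_n-V_n(\theta_0)\to0$. Furthermore,
$$\Gamma r_n(\theta_n^*-\widetilde\theta_n)=\mathcal E_n+o_{\mathbb P}(1).$$
Given $\xi$, the variable $\mathcal E_n$ is a sum of independent centered terms, each bounded by $k^CW_2^{-1/2}$. Its conditional variance is bounded by a constant and equals $V_n(\theta_0)-\sigma^2+o_{\mathbb P}(1)$.

*Proof.* The convergence of $\widetilde\theta_n$ follows from (R2) and the positive lower bound on $\psi'$. Write $Z_i=Z_i(\widetilde\theta_n)$ and $a=a(\widetilde\theta_n)$. Given $\xi$, the sum $\sum w_iZ_i$ has mean zero and variance at most $CW_2$. By Lemma 5.3,
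$$\sum w_i\widehat Z_i(\widetilde\theta_n)=\sum w_iZ_i+o_{\mathbb P}(\sqrt N)=O_{\mathbb P}(\sqrt N).$$
The derivative of $\sum w_i\widehat Z_i(\theta)$ on $[0,\zeta]$ is at most $-c\sum w_i\delta_i$, and $\sum w_i\delta_i\ge\gamma W_1/2$ with probability tending to one. Thus $\widehat\theta_n-\widetilde\theta_n=O_{\mathbb P}(N^{-1/2})$. Lemma 5.3, the conditional Chebyshev inequality and (R2) now give $\widehat\Gamma_n\to\Gamma$. A Taylor expansion at $\widehat\theta_n$ yields
$$\widehat\Gamma_nr_n(\theta_n^*-\widetilde\theta_n)=W_2^{-1/2}\sum w_i(Z_i-\widehat a\cdot\widehat B_i)+o_{\mathbb P}(1).\tag{5.8}$$

By Lemma 5.3, (5.6) and (5.7), the moments entering (2.2) differ from those defining $a$ by $k^CO_{\mathbb P}(N^{-1/2})$. Therefore
$$|\widehat a-a|+|\widehat V_n-V_n(\widetilde\theta_n)|=k^CO_{\mathbb P}(N^{-1/2}).$$
Also $V_n(\widetilde\theta_n)-V_n(\theta_0)\to0$ by the Lipschitz property. The $B_i$ are conditionally centered and $2k$-dependent, so together with (5.6) we get
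$$W_2^{-1/2}\Big|\sum w_iB_i\Big|=k^CO_{\mathbb P}(1),\qquad W_2^{-1/2}\sum w_i|\widehat B_i-B_i|=k^CO_{\mathbb P}(p^{1/2}).$$
By (5.1) and the equation defining $\widetilde\theta_n$, the right side of (5.8) equals
$$W_2^{-1/2}\sum w_i\{Z_i-a\cdot B_i-\psi(T_i-\widetilde\theta_n)\}+o_{\mathbb P}(1).$$
The terms are conditionally centered. Their conditional variances add up to $V_n(\widetilde\theta_n)-\langle\psi^2(T_i-\widetilde\theta_n)\rangle$, and the last average tends to $\sigma^2$.

Call $i$ *crowded* if $w_iw_j>0$ for some $j\le n$ with $0<|j-i|\le2k$. By (R1), the expected number of crowded indices is $O(knp^2)$. The conditional variance of their contribution is thus $k^CO_{\mathbb P}(p)=o_{\mathbb P}(1)$, and so is the sum of their individual conditional variances. The remaining nonzero terms involve disjoint sets of censoring times. Their sum is the required $\mathcal E_n$. ∎

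**Proof of Proposition 3.2.** Every unbiased score satisfies $\mathbb E_xD^2=\sigma^2+\mathbb E_x(D-\psi_0)^2$, which gives the lower bound. Lemma 5.2(2) and martingale convergence give $V\le U(\mathcal O)$. Next,
$$V_0-U(\mathcal O)=\mathbb E_x\big[(\mathbb E_x[\psi_0\mid\mathcal O]-\mathbb E_x[\psi_0\mid O_0])^2/\overline G(Y_0)^2\big]\ge0.\tag{5.9}$$
Taking $q=0$ in (5.5) gives $V_0\le\mathbb M$. The criterion for $V=\sigma^2$ follows from these bounds, because $\psi$ is injective on $[-\zeta,\zeta]$.

Suppose $T_0$ is independent of the other $\xi_j$. Then $\mathbb E_x[H(T_0)\mid O_I]=\mathbb E_x[H(T_0)\mid O_0]$ for each finite $I\ni0$. Parts 2 and 3 of Lemma 5.2 give $V\ge V_0$.

For a first-order chain, $T_0$ is independent of the other variables given $(X_0,X_1)$. The same argument with $H(\xi_0,X_1)$ and $I\supset\{0,1\}$ proves part 3.

Finally suppose $V=V_0$. By (5.9), $\mathbb E_x[\psi_0\mid\mathcal O]=\mathbb E_x[\psi_0\mid O_0]$. Put $m(s)=\mathbb E_x[\psi_0\mid T_0>s]$. Let $v\in[1,2]$ be a function of $(\xi_j)_{j\in I}$, where $I$ is finite and $0\notin I$. For bounded $g$, the variable
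$$(1-\delta_0)g(Y_0)\,v\prod_{j\in I}\delta_j/\overline G(Y_j)$$
is $\mathcal O$-measurable, and hence orthogonal to $\psi_0-\mathbb E_x[\psi_0\mid O_0]$. It follows that
$$\mathbb E_x[v\,\mathbf 1\{T_0>s\}(\psi_0-m(s))]=0$$
for $G$-almost every $s$. By right continuity and strict monotonicity of $G$, this holds for all $s\ge0$ with $\mathbb P_x(T_0>s)>0$.

Thus $\psi_0$ has the same mean residual life function under $\mathbb P_x$ and under $v\,\mathbb P_x/\mathbb E_xv$. This function determines the survival function $S$: its reciprocal is $-(\log\int_y^\infty S)'$ almost everywhere, and $S(\psi(-\theta_0))=1$. So weighting by $v$ does not change the law of $T_0$. Since $v$ is arbitrary, independence follows. ∎

**Proof of Theorem 3.3 and Corollary 3.4.** The first two assertions follow from Lemmas 5.4 and 5.5 and Lindeberg's theorem, applied conditionally on $\xi$.

Put $\varepsilon_n=(n\mathbb E_Pw_0^2)^{-1/2}$. Under (A5), the variables $\varepsilon_nw_i\{\psi(T_i-\theta_0)-\Psi(X_i,\theta_0)\}$ are martingale differences bounded by $C\varepsilon_n\to0$. Their squares sum to $\sigma^2+o_{\mathbb P}(1)$ by Lemma 5.1. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) and (A5)(ii) give
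$$\varepsilon_n\sum w_i\psi(T_i-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2).$$
For any $\theta_n'\to\theta_0$ in $[0,\zeta]$, the mean value theorem and (R2) give
$$\sum w_i\psi(T_i-\theta_n')=W_1(\Gamma+o_{\mathbb P}(1))(\widetilde\theta_n-\theta_n').\tag{5.10}$$
Hence $r_n(\widetilde\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2/\Gamma^2)$. This variable is $\xi$-measurable, so it is asymptotically independent of $r_n(\theta_n^*-\widetilde\theta_n)$. The variances add up to $V/\Gamma^2$. The corollary follows from Slutsky's theorem. ∎

**Proof of Theorem 3.5.**

*Upper bound.* Put $A_n=r_n(\widetilde\theta_n-\theta_n)$. By the conditional Jensen inequality,
$$\mathbb E\big[\min\{c,(A_n+\mathcal E_n/\Gamma)^2\}\mid\xi\big]\le\min\{c,A_n^2\}+\operatorname{Var}(\mathcal E_n\mid\xi)/\Gamma^2.$$
The loss is bounded and Lipschitz. Lemmas 5.4 and 5.5 and (R3) therefore give $\mathcal R(\theta^*,(Q_n))\le V/\Gamma^2$.

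*Construction of alternatives.* We tilt finite blocks and concatenate them. A construction of this kind is also used for moment restriction models in arXiv:2612.30007. Unmarked expectations below are under $P$.

We may assume $V>0$. Fix $\eta\in(0,V)$, a truncation level $c$ and a block length $L$. For bounded functions $H_i$ of $(\xi_1,\dots,\xi_L)$ with $\mathbb E[H_i\mid X_i]=0$, put $h_i=\mathbb E[H_i\mid O_1,\dots,O_L]$ and
$$\mathcal K_L=\frac1L\sum_{i=1}^L\mathbb E[H_i\psi(T_i-\theta_0)\mid X_i=x],\qquad \mathcal I_L=\frac1L\sum_{i=1}^L\mathbb E[h_i^2\mid X_i=x].$$
Applying (5.3) at each position, we can choose the $H_i$ so that
$$2\mathcal K_L-\mathcal I_L\ge V-\eta.\tag{5.11}$$
Each $H_i$ may be taken to be a rational trigonometric polynomial minus its conditional mean given $X_i$. There are countably many such choices. Outside one null set, therefore, $h_i$ is also the conditional expectation under the law given $X_i=x$, and Lemma 5.1(3) applies to the shifts of $h_i^2$ and of $H_i\psi(T_i-\theta)$ for rational $\theta$.

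By (5.11), $\mathcal K_L>0$. Since $\mathcal K_L$ is also the average of $\mathbb E[h_iZ_i(\theta_0)\mid X_i=x]$, we have $\mathcal I_L>0$.

For fixed $t\in\mathbb R$ and large $n$, give the block a density, relative to $P$, proportional to
$$\prod_{i=1}^L(1+t\varepsilon_nw_iH_i).\tag{5.12}$$
Concatenate independent copies of this block, and shift by an independent uniform phase in $\{0,\dots,L-1\}$. The resulting law $Q_{n,t}$ is stationary and ergodic.

We have $\mathbb E[w_iH_i]=0$, $\mathbb E[w_iw_j]\le p^2$ for $i\ne j$, and $\varepsilon_n^2p^2=o(1/n)$. The normalized block density thus tends uniformly to one and equals
$$1+t\varepsilon_n\sum_{i=1}^Lw_iH_i+R_n,\qquad\mathbb E|R_n|=o(1/n).\tag{5.13}$$

*The bound for fixed $L$.* Reveal the phase and the censored observations in $\lceil n/L\rceil+1$ full blocks covering the sample. This can only help an estimator. By (5.13), the likelihood ratio of one observed block is $1+t\varepsilon_n\sum w_ih_i$, up to $o(1/n)$ in $L^1$. The variable $\sum_{i\le L}w_ih_i$ is bounded and centered, with variance $L\,\mathbb Ew_0^2(\mathcal I_L+o(1))$. Independence of the blocks gives the log-likelihood expansion
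$$t\,\Xi_n-t^2\mathcal I_L/2+o_{\mathbb P}(1),\qquad\Xi_n\xrightarrow{\mathcal D}\mathcal N(0,\mathcal I_L)\quad\text{under }Q_{n,0}.$$

Let $\theta_{n,t}$ be the target under $Q_{n,t}$. Uniformly in $\theta\in[0,\zeta]$, (5.13) gives
$$\mathbb E_{Q_{n,t}}[w_0\psi(T_0-\theta)]=\mathbb E[w_0\psi(T_0-\theta)]+\frac{t\varepsilon_n}L\sum_{i=1}^L\mathbb E[w_i^2H_i\psi(T_i-\theta)]+o(\varepsilon_np).$$
Put $\bar r_n=\sqrt n\,\mathbb Ew_0/(\mathbb Ew_0^2)^{1/2}$. Lemma 5.1(3) and the mean value theorem show that $\theta_{n,t}\to\theta_0$ and
$$\bar r_n(\theta_{n,t}-\theta_{n,0})\to t\mathcal K_L/\Gamma.$$

Under these two expansions, the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator satisfies
$$\sup_{\mathcal T\text{ finite}}\liminf_n\max_{t\in\mathcal T}\mathbb E_{Q_{n,t}}\min\{c,\bar r_n^2(\check\theta_n-\theta_{n,t})^2\}\ge\mathbb E\min\Big\{c,\frac{\mathcal K_L^2\mathcal Z^2}{\mathcal I_L\Gamma^2}\Big\},\tag{5.14}$$
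where $\mathcal Z$ is standard normal. By (5.11), $\mathcal K_L^2/\mathcal I_L\ge2\mathcal K_L-\mathcal I_L\ge V-\eta$.

*Passage to an approaching sequence.* For fixed $L$ and $t$, the laws $Q_{n,t}$ have the following properties as $n\to\infty$.

- Since the block density tends uniformly to one, (A1) eventually holds with $2\nu$, even given the phase. The $m$-dimensional marginals are within $m/L+o(1)$ of those of $P$. Independence of the blocks gives the convergence of the empirical distribution function in (R1).
- Let $F$ be as in (R2), depending on $\xi_{-m},\dots,\xi_m$. Given the phase, the normalized sum in (R2) has variance $O(1/N)$. Its mean is within $4m\|F\|_\infty/L+o(1)$ of $\mathbb E_xF$, because only a fraction $2m/L$ of the windows can cross a block boundary.
- The block sums of $w_i\psi(T_i-\theta_{n,t})$ are independent, bounded and exactly centered. Their variance is $L\,\mathbb Ew_0^2(\sigma^2+o(1))$. Hence $\varepsilon_n\sum w_i\psi(T_i-\theta_{n,t})\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$.

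For each $L$, choose a finite set $\mathcal T_L$ attaining the bound (5.14) within $1/L$. Choose $n_L\uparrow\infty$ so that, for $n\ge n_L$, the maximal risk over $\mathcal T_L$ is at least that bound minus $2/L$. Require also that, for $n\ge n_L$ and $t\in\mathcal T_L$, (A1) holds with $2\nu$, $|\theta_{n,t}-\theta_0|\le1/L$, and the listed approximations hold with additional error at most $1/L$. Here we use metrics for convergence in probability and in law, the first $L$ marginals, and the first $L$ members of a countable convergence-determining family containing $F=1$.

For $n_L\le n<n_{L+1}$, let $Q_n$ be the law $Q_{n,t}$, $t\in\mathcal T_L$, of largest risk. This sequence satisfies (R1) and (R2). It satisfies (R3) by (5.10). Since $r_n/\bar r_n\to1$ in probability,
$$\mathcal R(\check\theta,(Q_n))\ge\mathbb E\min\{c,(V-\eta)\mathcal Z^2/\Gamma^2\}.$$
Letting $c\to\infty$ and $\eta\to0$ proves the lower bound.

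*First-order chains.* By Proposition 3.2(3) and Lemma 5.2, there is a bounded $H(\xi_0,X_1)$, centered given $X_0$, whose value in (5.3) for $\mathcal A=\sigma(O_0,X_1)$ exceeds $V-\eta/2$. It can be chosen from a countable family as before. Take $H_i=H\circ\tau^i$ for $i<L$ and $H_L=\mathbb E[H\mid\xi_0]\circ\tau^L$. Then $h_i=\mathbb E[H_i\mid O_i,X_{i+1}]$ for $i<L$, so (5.11) holds for large $L$.

The $i$-th factor in (5.12) has conditional mean one given $(\mathcal F_{i-1},X_i)$. Hence the tilt multiplies the law of $T_i$, given the past and $X_i$, by
$$1+t\varepsilon_nw_i\,\mathbb E[H\mid\xi_0]\circ\tau^i.$$
This is the same function of $\xi_i$ at every position in the block. Thus each $Q_{n,t}$ satisfies (A5)(i), and the preceding argument applies. ∎
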